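# An Approximation Scheme for Online k-means in Fixed Dimension with Nearly Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online k-means clustering, an algorithm commits to $k$ centers, receives a point of $[0,1]^d$, and pays its squared distance to the nearest center. Rom, and Cohen-Addad, Guedj, Kanade and Rom, obtained $(1+\varepsilon)$-approximate regret of order $k\sqrt T$ over $T$ rounds, up to logarithms, in time exponential in $k$.

We improve both bounds for every fixed dimension $d$ and known horizon $T$. Our randomized algorithm has expected $(1+\varepsilon)$-approximate regret $O(k^{1-2/d}/\varepsilon)$ for $d\ge3$, $O(\ln\ln(16k)/\varepsilon)$ for $d=2$, and $O(1/\varepsilon)$ for $d=1$, independently of $T$. Its total runtime is $T\cdot2^{\tilde O(\varepsilon^{1-d})}(k\log T)^{O(1)}$, which is polynomial in $k$. All hidden constants depend on $d$.

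For $k\ge2$, $\varepsilon\le1/8$ and long enough streams, we prove a lower bound that applies to algorithms of any runtime. It matches our regret up to a constant factor when $d\neq2$, and up to a factor $O(\ln\ln(16k))$ when $d=2$.

## 1 Introduction

We study the online clustering problem of Dasgupta [1]. Write $L_T$ for the loss of an algorithm over $T$ rounds and $\mathcal C$ for the loss of the best $k$ centers in hindsight. The main theorem of Rom's dissertation [2, Theorem 7.1], published in [3], gives expected regret

$$\varepsilon\,\mathcal C+O\Big(k\sqrt{d^3T}\,\log\frac{kT^3\sqrt d}{\varepsilon^2}\Big)\qquad\text{in time}\qquad T\cdot O\big(\sqrt d\,k^2\varepsilon^{-2}\log T\big)^{k(d+O(1))}.$$

Even in the plane, this leaves two questions. How large must the additive term be once a slack of $\varepsilon\mathcal C$ is allowed? And must the runtime be exponential in $k$, given that the offline problem has polynomial-time approximation schemes in fixed dimension?

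### 1.1 Results

Fix $d$ and define

$$\Psi=\begin{cases}1&d=1,\\ \ln\ln(16k)&d=2,\\ k^{1-2/d}&d\ge3.\end{cases}$$

For a known horizon, Theorem 5.1 gives expected regret

$$\varepsilon\,\mathcal C+O(\Psi/\varepsilon)\qquad\text{in time}\qquad T\cdot2^{\tilde O(\varepsilon^{1-d})}(k\log T)^{O(1)}.$$

The algorithm uses only $k$ centers, and the stream may be chosen adaptively. Theorem 4.1 shows that an additive term of $\Omega(\max\{1,k^{1-2/d}\}/\varepsilon)$ is necessary for $k\ge2$, $\varepsilon\le1/8$ and large $T$. In this range, and outside the plane, optimal approximate regret is therefore attained in time polynomial in $k$.

Our algorithm keeps no weights on $k$-tuples of centers. We write the loss function of every solution, approximately, as a sum of pieces, each supported on one dyadic cube, and we keep weights on the pieces. These weights define a forecast of the loss at every location. An offline solver then does one of two things. It finds a distribution over solutions that meets the forecast everywhere, or it certifies that the forecast is too optimistic, in which case we correct the weights.

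### 1.2 Structure of the Paper

Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the lower bound. Section 5 presents the algorithm and its analysis. Section 6 compares the result with previous work and lists open questions.

#### 1.2.1 Account of Work

Several ingredients come from earlier work.

- Alternating between correcting an infeasible point and decomposing it with an approximation oracle is due to Kakade, Kalai and Ligett [4], Garber [5], and Hazan, Hu, Li and Li [6]. Our decomposition loop is the standard multiplicative weights method [7].
- Our update is the Prod rule [8], with a separate rate for each expert as in [9], and without normalization as in [10]. Weighting the components of a solution is the idea of Component Hedge [11]. Learning the increments between successive approximations is the chaining method of [12].
- Adaptive dyadic refinement was used for this problem in [2, 3]. Splitting heavy cells follows Frahling and Sohler [13]. Whitney cubes are classical [14].
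- The lower bound is in the style of Bartlett, Linder and Lugosi [15].

What we add is a family of local experts whose weighted description length is nearly optimal (Lemmas 5.4 and 5.6), and an analysis that preserves this bound while calling the solver only polylogarithmically many times in $T$.

## 2 Related Work

### 2.1 Related Problems

**Offline approximation schemes.** Local search is an approximation scheme for k-means in fixed dimension [16, 17], and near-linear time was achieved in [18]. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [19] reduced the dependence on $\varepsilon$ to $2^{\tilde O(\varepsilon^{1-d})}$. For $d\geq2$ and centers restricted to a given candidate set, they show that this is nearly optimal under Gap-ETH.

**Online learning with approximation oracles.** The reductions of [4, 5, 6] apply to general linear losses. Their regret bounds grow as $\sqrt T$ times a measure of the size of the decision set.

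**Statistical k-means.** The minimax excess risk for independent samples is studied in [15, 20].

### 2.2 Online k-means Clustering Variants

**Dimension reduction.** Gogate, Lu, Woodruff and Zhou [21] use an expert set $\mathcal E$ whose size is independent of $d$ and $T$, but exponential in $k$. On oblivious streams in the unit ball, their expected loss is at most $(1+O(\varepsilon))\mathcal C+O(\varepsilon T+\sqrt{T\log|\mathcal E|}+k\log T)$.

**Random order.** Dong and Yoshida [22] obtain approximate regret polylogarithmic in $T$ when the points arrive in random order.

**Larger approximation factors.** Polynomial-time online learning of metric clusterings is studied in [23, 24], with approximation factors bounded away from one. Bhattacharjee, Imola, Moshkovitz and Dasgupta [25] handle arbitrary streams with a constant factor, using more than $k$ centers.

## 3 Preliminaries and Notation

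A *solution* is a nonempty set $C\subset[0,1]^d$ of at most $k$ points. Its loss at $x\in[0,1]^d$ is $\ell(C,x)=\operatorname{dist}(x,C)^2\le d$. Projecting centers onto the box, or adding centers until there are exactly $k$, never increases a loss.

In round $t$ the algorithm plays a solution $C_t$ and then receives $x_t\in[0,1]^d$. We put $L_T=\sum_t\ell(C_t,x_t)$ and $\mathcal C=\min_C\sum_t\ell(C,x_t)$. The $(1+\varepsilon)$-approximate regret is $L_T-(1+\varepsilon)\mathcal C$. An *oblivious* stream is fixed in advance. In an *adaptive* stream, $x_t$ may depend on $C_1,\dots,C_{t-1}$. The horizon $T\ge4$ is known.

The dimension is fixed. All constants $c_1,c_2,\dots$, and all constants in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$. The notation $\tilde O$ also hides powers of $\log(2/\varepsilon)$, and $\log$ has base two. We write $\mathrm{poly}$ for $(k\varepsilon^{-1}\log T)^{O(1)}$. Runtime is counted in operations on real numbers.

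For $0<\varepsilon\le1$, the triangle inequality gives

$$\ell(C,x)\le(1+\varepsilon)\,\ell(C,x')+\tfrac2\varepsilon\|x-x'\|^2.\tag{1}$$

An *$\alpha$-solver* takes points of the box with positive integer weights and returns a solution whose weighted loss is at most $\alpha$ times the minimum. Our main theorem uses one external result.

**Theorem 3.1** ([19, Theorem 1.2 and Remark 2.1]). *There is a randomized algorithm that, given $W$ points in $\mathbb R^d$ and $k$, returns a $(1+\varepsilon)$-approximate k-means solution with constant probability, in time $2^{\tilde O(\varepsilon^{1-d})}W\operatorname{polylog}W$.*

The *cubes* of level $j$ are the $2^{jd}$ dyadic cubes of side $2^{-j}$. They are half-open, except on the upper faces of the box, so that they partition it. A cube $Q$ of level $j$ has midpoint $z_Q$ and diameter $\delta_Q=\delta_j=\sqrt d\,2^{-j}$.

## 4 A Lower Bound for Approximate Regret

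**Theorem 4.1.** *Fix $d$, and let $k\ge2$ and $0<\varepsilon\le1/8$. There is $T_0=O(k^3/\varepsilon^2)$ such that, for every $T\ge T_0$ and every online algorithm, some oblivious stream of length $T$ has*

$$\mathbb E[L_T]-(1+\varepsilon)\mathcal C=\Omega\big(\max\{1,k^{1-2/d}\}/\varepsilon\big).$$

*Proof.* Let $m=1$ if $d\le2$, and $m=\lfloor k/2\rfloor$ otherwise. In one half of the box, place $m$ disjoint open balls of radius $3s$, where $s=\Omega(m^{-1/d})$. In each, put three collinear points of weight one, spaced $s$ apart, with the middle point at the center of the ball. In the other half, place $k-2m$ disjoint open balls of radius $\rho=\Omega(1/k)$. At the center of each, put an *anchor* of weight $\lceil s^2/\rho^2\rceil$. The total weight $M$ satisfies $3\le M=O(k^3)$.

Suppose a solution has $q$ centers in the ball of a triple. We claim that its loss on the triple is at least $(3-q)s^2/2$. A point served from outside the ball already costs at least $4s^2$. If all three are served from inside, the loss is at least $2s^2$ for $q=1$ and at least $s^2/2$ for $q=2$. This proves the claim. Similarly, an anchor with $q$ centers in its ball has weighted loss at least $(1-q)s^2/2$. Summing over the balls, every solution has weighted loss at least

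$$\big(3m+(k-2m)-k\big)s^2/2=ms^2/2.$$

Draw $T_0=\lceil M/(128\varepsilon^2)\rceil$ points independently, with probabilities proportional to the weights. Put $v=2T_0/M$, so that $1\le 1/(64\varepsilon^2)\le v\le2/(64\varepsilon^2)$. Since $C_t$ is independent of $x_t$, the algorithm has expected loss at least $ms^2v/4$.

In hindsight, put a center at each anchor. In each triple, put one center at the more frequent endpoint and one halfway between the other two points. If the three points were drawn $n_-,n_0,n_+$ times, the triple costs $\frac{s^2}4(n_0+\min\{n_-,n_+\})$. The expectation of this cost is $\frac{s^2}4(v-\frac12\mathbb E|Y|)$, where $Y=n_+-n_-$.

The variable $Y$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Hence $\mathbb EY^2=v$ and $\mathbb EY^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt v/2$.

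Pad the stream to length $T$ with copies of one center of the hindsight solution. Then $\mathbb E\,\mathcal C\le ms^2(v/4-\sqrt v/16)$, and

$$\mathbb E[L_T-(1+\varepsilon)\mathcal C]\ \ge\ \frac{ms^2\sqrt v}{16}\big(1-4\varepsilon\sqrt v\big)\ \ge\ \frac{ms^2}{128\,\varepsilon}\Big(1-\frac1{\sqrt2}\Big).$$

Some fixed stream attains this average, and $ms^2=\Omega(\max\{1,k^{1-2/d}\})$. □

## 5 Approximate Regret Minimization Using Local Experts

The algorithm has four components.

1. A *region decomposition* $\mathcal R$, which partitions the box into few cubes (Section 5.1).
2. A family of *local experts*, whose weights $w$ define a forecast of the loss in each region (Section 5.2).
3. A multiplicative rule, **Update**, for the weights (Section 5.3).
4. A procedure, **Realize**, which uses an $\alpha$-solver to turn the forecast into a distribution $\mu$ over solutions (Section 5.4).

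In the algorithm and its analysis we assume $\varepsilon\le\varepsilon_0$, for a sufficiently small constant $\varepsilon_0\le1/16$. We rescale $\varepsilon$ at the end.

Time is divided into *phases*, and phases are divided into *batches*. Each phase has a budget $B\ge\Psi/\varepsilon^2$, so that

$$\max\{1,k^{1-2/d}\}\le\Psi\le\varepsilon^2B.\tag2$$

The parameters of a phase are

$$j_0=\big\lceil\log(k^{1/d}\varepsilon^{-d/2})\big\rceil,\quad D=j_0+\big\lceil\tfrac12\log T\big\rceil,\quad\tau=\frac{\varepsilon^{d+2}B}{kD^2},\quad P=\max\Big\{2^{j_0},\big\lceil4\sqrt{B/\tau}\big\rceil\Big\}.$$

The quantities $B/\tau$ and $P$ are the same in all phases and are at most $\mathrm{poly}$.

Let $Z_t\in\mathcal R$ be the region containing $x_t$ when it arrives, and let $z_t$ be its midpoint. The *load* of round $t$ is $r_t=\delta_{Z_t}^2$. The load of a batch or phase is the sum of the loads of its rounds. The load of a region $Z$ is the sum over the rounds of the current phase with $Z_t=Z$. We write $\mu_t$ for the distribution used in round $t$, and put $\hat\ell_t=\mathbb E_{C\sim\mu_t}\ell(C,z_t)$.

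> **Algorithm 1: Approximate regret minimization.** Start with $B=\Psi/\varepsilon^2$.
>
> 1. *New phase.* Let $\mathcal R$ consist of all cubes of level $j_0$, and set $w=w^0$.
> 2. *New batch.* Run Realize to obtain $\mu$. This may change $w$.
> 3. Play $C_t\sim\mu$ and receive $x_t$. Repeat until the load of the batch is at least $\tau/P^2$.
> 4. Run Update$(\nu)$, where $\nu_Z$ is the number of points of the batch in $Z$.
> 5. Replace each region of level less than $D$ and load at least $\tau$ by its $2^d$ children. Go to step 2.
>
> As soon as one of the following events occurs, end the phase, double $B$, and go to step 1.
>
> - (E1) The sum of $\hat\ell_t$ over the phase reaches $\alpha B$.
> - (E2) The load of the phase reaches $c_1\varepsilon^2B$, where $c_1$ is the constant of Lemma 5.3.
> - (E3) Realize fails.

We state our main theorem and the reduction behind it. Both are proved in Section 5.5.

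**Theorem 5.1.** *Fix $d$. For all $k\ge1$, $0<\varepsilon\le1$ and known $T\ge4$, there is a randomized algorithm that satisfies*

$$\mathbb E[L_T-(1+\varepsilon)\mathcal C]\le O(\Psi/\varepsilon)$$

*on every adaptive stream in $[0,1]^d$, with total runtime*

$$T\cdot2^{\tilde O(\varepsilon^{1-d})}(k\log T)^{O(1)}.$$

*On oblivious streams, the same bounds can be achieved while changing the centers at most $\mathrm{poly}$ times.*

**Theorem 5.2.** *In the same setting, suppose we are given $\alpha\ge1$ and an $\alpha$-solver. Algorithm 1, run with $\varepsilon$ divided by a suitable constant, satisfies*

$$\mathbb E[L_T-\alpha(1+\varepsilon)\mathcal C]\le O(\alpha\Psi/\varepsilon).$$

*It calls the solver at most $\mathrm{poly}$ times, each time on at most $\mathrm{poly}$ points of total weight at most $T\cdot\mathrm{poly}$. Apart from these calls and from writing out the sets $C_t$, its runtime is*

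$$O\big(T\log(kT/\varepsilon)\big)+(2/\varepsilon)^{O(\min\{k,\ \varepsilon^{1-d}\})}\cdot\mathrm{poly}.$$

Until the proofs of these theorems, we consider a single phase of an arbitrary run. Let $\ell(C,X)$ denote the total loss of $C$ on the points of that phase. We call $C$ *affordable* if $\ell(C,X)\le B$. This notion is used only in the analysis.

### 5.1 Region Decomposition

**Lemma 5.3.** *There is a constant $c_1$ such that, if $C$ is affordable, then:*

*(a) the load of the phase is less than $c_1\varepsilon^2B$;*

*(b) every region $Z$ that occurs in the phase has $\operatorname{dist}(z_Z,C)\le P\delta_Z$.*

*Proof.* (a) Rounds with $\operatorname{dist}(x_t,C)\ge\delta_{Z_t}/\varepsilon$ have total load at most $\varepsilon^2B$. Rounds whose region has level $D$ have total load at most $Td4^{-D}\le d$.

In every other round, $Z_t$ has some level $j$ with $j_0\le j<D$, and it meets a ball of radius $\delta_j/\varepsilon$ around a point of $C$. There are $O(k\varepsilon^{-d})$ such cubes at each level. Each has load less than $\tau$ before its last batch as a region, and gains at most $\tau/P^2+\delta_j^2$ in that batch. Their total load is therefore

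$$O\big(k\varepsilon^{-d}(D\tau+4^{-j_0})\big)=O(\varepsilon^2B+k^{1-2/d}).$$

Now apply (2).

(b) If $Z$ has level $j_0$, then $\operatorname{dist}(z_Z,C)\le\sqrt d=2^{j_0}\delta_Z$. Otherwise its parent, of diameter $2\delta_Z$, received at least $\tau/(4\delta_Z^2)$ points of the phase. One of them has loss at most $4\delta_Z^2B/\tau$ under $C$. Hence $\operatorname{dist}(z_Z,C)\le2\delta_Z+2\delta_Z\sqrt{B/\tau}\le P\delta_Z$. □

By rule (E2), every phase has at most $1+c_1\varepsilon^2P^2B/\tau$ batches, whether or not an affordable solution exists. By the same rule, $\mathcal R$ always has at most

$$n=2^{j_0d}+2^d\lceil c_1\varepsilon^2B/\tau\rceil$$

regions. Both bounds are $\mathrm{poly}$.

### 5.2 Local Experts

Fix a solution $C$. A cube $Q$ is *clear* if $\operatorname{dist}(x,C)\ge\delta_Q$ for all $x\in Q$. Subcubes of clear cubes are clear, and the whole box is not. A *Whitney cube* is a clear cube of level at most $D$ whose parent is not clear. Whitney cubes are disjoint, and every clear cube of level at most $D$ lies in exactly one of them.

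The parent of a Whitney cube $Q$ has diameter $2\delta_Q$ and contains a point within $2\delta_Q$ of $C$. Thus

$$\delta_Q\le\operatorname{dist}(x,C)\le4\delta_Q\qquad(x\in Q).\tag3$$

Let $W_j$ be the number of Whitney cubes of level $j$. By (3) and a comparison of volumes,

$$W_j=O(k),\qquad\sum_jW_j2^{-jd}\le1.\tag4$$

Let $Q$ be a Whitney cube of level $j$, and let $i\ge0$. Round each center of $C$ to the midpoint of its cube of level $j+i$. Let $S_i(Q)$ be the set of rounded centers that are nearest, among the rounded centers, to at least one point of $Q$. Rounding moves a center by at most $2^{-i-1}\delta_Q$. So for $x\in Q$,

$$\tfrac12\delta_Q\le\operatorname{dist}(x,S_i(Q))\le\tfrac92\delta_Q,\qquad|\ell(S_i(Q),x)-\ell(C,x)|\le5\cdot2^{-i}\delta_Q^2.\tag5$$

For any cube $Q$ of level $j$, let $G_i(Q)$ be the set of midpoints of cubes of level $j+i$ that lie within $5\delta_Q$ of $z_Q$. This set does not depend on $C$, and $|G_i(Q)|\le g_i:=c_22^{id}$ for a constant $c_2\ge3$. For a Whitney cube, (5) gives $S_i(Q)\subseteq G_i(Q)$.

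The next lemma saves one power of $2^i$ over the bound $|S_i(Q)|\le g_i$. Both the regret and the runtime depend on this saving.

**Lemma 5.4.** *There is a constant $c_3$ such that $|S_i(Q)|\le c_32^{i(d-1)}$ for every Whitney cube $Q$. Moreover, the sum of $|S_i(Q)|$ over the Whitney cubes of any one level is $O(k)$.*

*Proof.* Let $Q$ have level $j$. The points of $S_i(Q)$ are at least $\rho=2^{-j-i}$ apart. Consider their Voronoi diagram in $\mathbb R^d$. The closed cell of $s\in S_i(Q)$ is convex. It contains the ball of radius $\rho/2$ around $s$, and also a point $x\in Q$, which has $\|x-s\|\ge\delta_Q/2$ by (5).

The cell therefore contains the cone with apex $x$ over the $(d-1)$-dimensional disk of radius $\rho/2$ centered at $s$ and orthogonal to $x-s$. This cone has volume $\Omega(\rho^{d-1}\delta_Q)$. The cones have disjoint interiors and lie within $6\delta_Q$ of $z_Q$. So there are $O((\delta_Q/\rho)^{d-1})$ of them, which is the first claim.

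For fixed $i$ and $j$ there are at most $k$ rounded centers. Each belongs to $G_i(Q)$ for $O(1)$ cubes $Q$ of level $j$. This gives the second claim. □

Put $I=\lceil\log(1/\varepsilon)\rceil$, $G_{-1}(Q)=S_{-1}(Q)=\emptyset$ and $\ell(\emptyset,\cdot)=0$. A *local expert* is a tuple $e=(Q,i,S,S')$, where $Q$ is any cube of level at most $D$ and

$$0\le i\le I,\qquad S\subseteq G_i(Q),\qquad S'\subseteq G_{i-1}(Q),\qquad|S|,|S'|\le\min\{k,c_32^{i(d-1)}\}.$$

Each cube carries at most $F=(2/\varepsilon)^{O(\min\{k,\varepsilon^{1-d}\})}$ experts.

The *window* of a region $Z$ is the set of cubes $Q\supseteq Z$ with $\delta_Q\le P\delta_Z$. If $Q$ is in the window of $Z$, define

$$\varphi_e(Z)=\ell(S,z_Z)-\ell(S',z_Z),\quad\text{clipped to }\big[-21\cdot2^{-i}\delta_Q^2,\ 21\cdot2^{-i}\delta_Q^2\big].$$

Otherwise define $\varphi_e(Z)=0$.

The solution $C$ is represented by the set $E(C)$ of experts $(Q,i,S_i(Q),S_{i-1}(Q))$, taken over its Whitney cubes $Q$ and over $0\le i\le I$. By (5), clipping never affects these experts. The *forecasts* of a weight vector $w$ and of a solution $C$ are

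$$y_w(Z)=\sum_ew_e\varphi_e(Z),\qquad y_C(Z)=\sum_{e\in E(C)}\varphi_e(Z).$$

**Lemma 5.5.** *If $C$ is affordable, then every region $Z$ of the phase satisfies*

$$(1-5\varepsilon)\ell(C,z_Z)-3\delta_Z^2\le y_C(Z)\le(1+5\varepsilon)\ell(C,z_Z).$$

*Proof.* If $Z$ is not clear, then no Whitney cube contains it. In that case $y_C(Z)=0$ and $\operatorname{dist}(z_Z,C)\le\frac32\delta_Z$, so both inequalities hold.

Otherwise $Z$ lies in a unique Whitney cube $Q$. By (3) and Lemma 5.3(b), $\delta_Q\le\operatorname{dist}(z_Z,C)\le P\delta_Z$, so $Q$ is in the window of $Z$. The sum $y_C(Z)$ telescopes to $\ell(S_I(Q),z_Z)$. By (5) and (3), this differs from $\ell(C,z_Z)$ by at most $5\varepsilon\delta_Q^2\le5\varepsilon\,\ell(C,z_Z)$. □

Let $\kappa=\ln(16k)$ if $d=2$, and $\kappa=1$ otherwise. Put $\pi_j=\min\{1,k2^{-jd}\}/\kappa$. An expert $e=(Q,i,S,S')$ on a cube of level $j$ has initial weight and learning rate

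$$w_e^0=\pi_j\,g_i^{-|S|-|S'|},\qquad\eta_e=\frac{\varepsilon\,4^i}{100\,(i+1)^2(\delta_j^2+\tau)}.$$

**Lemma 5.6.** *For every solution $C$,*

$$\sum_e\frac{w_e^0}{\eta_e}+\sum_{e\in E(C)}\frac{\ln(1/w_e^0)}{\eta_e}=O\Big(\frac{\Psi+\tau kD^2}\varepsilon\Big)=O(\varepsilon B).$$

*Proof.* The last equality follows from (2) and the definition of $\tau$. Let $J$ be the largest integer with $2^{Jd}\le k$, so that $k4^{-J}=O(k^{1-2/d})$.

*The first sum.* For fixed $Q$ and $i$, the initial weights add up to at most $\pi_j(1+1/g_i)^{2g_i}\le8\pi_j$. The series $\sum_i(i+1)^24^{-i}$ converges, so the first sum is

$$O\Big(\frac1{\varepsilon\kappa}\sum_{j\le D}(4^{-j}+\tau)\min\{2^{jd},k\}\Big).$$

The sum $\sum_j4^{-j}\min\{2^{jd},k\}$ is $O(1)$ for $d=1$, $O(\kappa)$ for $d=2$, and $O(k^{1-2/d})$ for $d\ge3$. Hence the first sum is $O((\Psi+\tau kD)/\varepsilon)$.

*The second sum.* By Lemma 5.4 and $\ln g_i=O(i+1)$, this sum is $O\big(\varepsilon^{-1}\sum_{j\le D}(4^{-j}+\tau)(U_j+V_j)\big)$, where

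$$U_j=W_j\ln(1/\pi_j),\qquad V_j=\sum_{i\ge0}(i+1)^34^{-i}\min\{k,W_j2^{i(d-1)}\}.$$

We have $U_j=O(kD)$ and $V_j=O(k)$. So the terms containing $\tau$ contribute $O(\tau kD^2/\varepsilon)$. It remains to show that $\sum_j4^{-j}(U_j+V_j)=O(\Psi)$.

By (4),

$$\sum_j4^{-j}U_j\le\ln\kappa\sum_j4^{-j}W_j+O\Big(k\sum_{j>J}4^{-j}(j-J)\Big).$$

The first term vanishes unless $d=2$, and then it is at most $\ln\kappa=\Psi$ by (4). The second term is $O(k^{1-2/d})$.

If $d\le2$, then $V_j=O(W_j)$, and (4) gives $\sum_j4^{-j}V_j=O(1)$.

If $d\ge3$, put $\sigma=4/(2d-1)$. Then $0<\sigma<1$ and $\sigma(d-1)<2<\sigma d$. Since $W_j\le2^{jd}$,

$$\min\{k,W_j2^{i(d-1)}\}\le k^{1-\sigma}\,2^{\sigma jd}\,2^{\sigma i(d-1)}.$$

Summing over $i$ gives $V_j=O(k^{1-\sigma}2^{\sigma jd})$. We use this bound for $j\le J$, and the bound $V_j=O(k)$ for $j>J$. This yields

$$\sum_j4^{-j}V_j=O\big(k^{1-\sigma}2^{(\sigma d-2)J}+k4^{-J}\big)=O(k^{1-2/d}).\qquad□$$

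### 5.3 Multiplicative Updates for Local Experts

Let $\nu$ be a real vector indexed by $\mathcal R$. Its entries may be negative. The operation Update$(\nu)$ is

$$w_e\leftarrow w_e(1-\eta_eh_e),\qquad h_e=\sum_Z\nu_Z\varphi_e(Z).$$

We measure progress towards a solution $C$ by the potential

$$\Phi_C(w)=\sum_{e\notin E(C)}\frac{w_e}{\eta_e}+\sum_{e\in E(C)}\frac{w_e-1-\ln w_e}{\eta_e}.$$

For positive weights, every term is nonnegative. By Lemma 5.6, $\Phi_C(w^0)=O(\varepsilon B)$.

Let $|\nu|_Q$ be the sum of $|\nu_Z|$ over the regions $Z$ whose window contains $Q$. We call $\nu$ *$\theta$-small* if $|\nu|_Q\,\delta_Q^2\le\theta(\delta_Q^2+\tau)$ for all cubes $Q$.

**Lemma 5.7.** *Let $\nu$ be $\theta$-small, with $\theta\le1$. Then Update$(\nu)$ keeps the weights positive. For every solution $C$, the change in $\Phi_C$ is at most*

$$\sum_Z\nu_Z\big(y_C(Z)-y_w(Z)\big)+8\varepsilon\theta\sum_Z|\nu_Z|\,\ell(C,z_Z),$$

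*where $w$ denotes the weights before the update.*

*Proof.* For $e=(Q,i,S,S')$ we have

$$|h_e|\le21\cdot2^{-i}|\nu|_Q\delta_Q^2\le21\cdot2^{-i}\theta(\delta_Q^2+\tau).$$

Since $2^i\le2/\varepsilon$, this gives $\eta_e|h_e|\le1/2$, so the weights stay positive. For $|a|\le1/2$ we have $-\ln(1-a)\le a+a^2$. The change in $\Phi_C$ is therefore at most

$$-\sum_ew_eh_e+\sum_{e\in E(C)}h_e+\sum_{e\in E(C)}\eta_eh_e^2.$$

The first two terms equal $\sum_Z\nu_Z(y_C(Z)-y_w(Z))$. For the third, multiply the two bounds on $|h_e|$. The experts of $E(C)$ on one Whitney cube $Q$ contribute at most

$$4.41\,\varepsilon\theta\,|\nu|_Q\delta_Q^2\sum_{i\ge0}(i+1)^{-2}\le8\varepsilon\theta\,|\nu|_Q\delta_Q^2.$$

A region $Z$ lies in at most one Whitney cube $Q$, and in that case $\delta_Q^2\le\ell(C,z_Z)$ by (3). Summing over $Q$ proves the lemma. □

**Lemma 5.8.** *The vector of counts of a batch, complete or not, is $1$-small.*

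*Proof.* The rounds of the batch other than the last have total load less than $\tau/P^2$. If $Q$ is in the window of $Z_t$, then $\delta_Q^2\le P^2r_t$. So these rounds contribute at most $\tau$ to $|\nu|_Q\delta_Q^2$. The last round contributes at most $\delta_Q^2$. □

### 5.4 From Forecasts to Centers

Write $v_Z(C)=\ell(C,z_Z)/\delta_Z^2$, and put

$$\beta=\frac{1-5\varepsilon}\alpha,\qquad\gamma=\frac\tau{P^4},\qquad K=nP^2,\qquad H=c_4nP^4,\qquad N=\lceil4H^2\ln n\rceil.$$

The constant $c_4\ge1$ is chosen in Lemma 5.11.

> **Algorithm 2: Realize.**
>
> 1. Let $\lambda$ be the uniform distribution on $\mathcal R$, and start an empty list.
> 2. Call the solver on the midpoints $z_Z$, giving a region $Z$ of level $j$ the weight $\lceil K\lambda_Z\rceil4^j$. Let $\hat C$ be its answer, and put $a_Z=\beta v_Z(\hat C)-y_w(Z)/\delta_Z^2$.
> 3. If some $|a_Z|$ exceeds $H$, fail.
> 4. If $\lambda\cdot a>5$, make a *correction*: run Update$(\nu)$ with $\nu_Z=-\gamma\lambda_Z/\delta_Z^2$. Then fail if the phase has had more than $c_4P^6$ corrections, and otherwise go to step 1.
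> 5. If $\lambda\cdot a\le5$, append $\hat C$ to the list, multiply each $\lambda_Z$ by $\exp(a_Z/(2H^2))$, and normalize $\lambda$. If the list has $N$ entries, return the uniform distribution $\mu$ on it. Otherwise go to step 2.

The vector used in a correction satisfies $|\nu|_Q\delta_Q^2\le\gamma P^2=\tau/P^2$, so it is $P^{-2}$-small. By Lemmas 5.7 and 5.8, the weights are therefore always positive.

**Lemma 5.9.** *When Realize returns $\mu$, the current weights satisfy*

$$\beta\,\mathbb E_{C\sim\mu}\ell(C,z_Z)\le y_w(Z)+6\delta_Z^2\qquad\text{for all }Z\in\mathcal R.$$

*Proof.* The weights do not change during the last $N$ iterations. Put $\xi=1/(2H^2)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the normalizing factor in each of these iterations is at most $1+5\xi+\xi^2H^2\le\exp(5.5\,\xi)$.

Each $\lambda_Z$ starts at no less than $1/n$ and ends at no more than $1$. Hence $\xi\sum a_Z\le\ln n+5.5\,\xi N$, where the sum is over the $N$ iterations. By the choice of $N$, the average of $a_Z$ is at most $6$. Multiplying by $\delta_Z^2$ gives the claim. □

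**Lemma 5.10.** *Let $C$ be affordable. Then every answer of the solver has $\beta v_Z(\hat C)\le2nP^4$ for all $Z$, and every correction decreases $\Phi_C$ by at least $\gamma/2$.*

*Proof.* The objective given to the solver is $d\sum_Z\lceil K\lambda_Z\rceil v_Z(\cdot)$. By Lemma 5.3(b), $v_Z(C)\le P^2$. Therefore

$$\sum_Z\lceil K\lambda_Z\rceil v_Z(\hat C)\le\alpha\big(K\,\lambda\cdot v(C)+nP^2\big)=\alpha K\big(\lambda\cdot v(C)+1\big).$$

Every $\lambda_Z$ is positive, so every coefficient on the left is at least one. This gives the first claim. The display also gives $\lambda\cdot v(\hat C)\le\alpha(\lambda\cdot v(C)+1)$.

At a correction, combine this with Lemma 5.5 and the condition $\lambda\cdot a>5$:

$$\sum_Z\lambda_Z\frac{y_C(Z)}{\delta_Z^2}\ \ge\ (1-5\varepsilon)\,\lambda\cdot v(C)-3\ \ge\ \beta\,\lambda\cdot v(\hat C)-4\ >\ \sum_Z\lambda_Z\frac{y_w(Z)}{\delta_Z^2}+1.$$

By Lemma 5.7 with $\theta=P^{-2}$, the change in $\Phi_C$ is at most

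$$-\gamma+8\varepsilon P^{-2}\gamma\,\lambda\cdot v(C)\le-\gamma+8\varepsilon\gamma\le-\gamma/2.\qquad□$$

### 5.5 Approximate Regret Bound

We first combine the components within one phase, and then sum over the phases.

**Lemma 5.11.** *If $c_4$ is large enough and $C$ is affordable, then Realize does not fail during the phase, and the rounds of the phase satisfy*

$$\sum_t\hat\ell_t\le\alpha\big(\ell(C,X)+O(\varepsilon B)\big).$$

*Proof.* For the analysis, apply step 4 of Algorithm 1 to the last batch even if that batch was cut short. By Lemmas 5.5, 5.7, 5.8 and 5.9, the update after a batch changes $\Phi_C$ by at most

$$\sum_{t\in\text{batch}}\Big((1+13\varepsilon)\ell(C,z_t)-\beta\hat\ell_t+6r_t\Big).$$

By (1), $\ell(C,z_t)\le(1+\varepsilon)\ell(C,x_t)+r_t/\varepsilon$. By Lemma 5.3(a), $\sum_tr_t=O(\varepsilon^2B)$. We also have $\ell(C,X)\le B$ and $\Phi_C(w^0)=O(\varepsilon B)$.

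Consider any moment of the phase, and let $q$ be the number of corrections made so far. Adding up the changes in potential, with Lemma 5.10 for the corrections, gives

$$\Phi_C(w)+\frac{q\gamma}2+\beta\sum_t\hat\ell_t\ \le\ \ell(C,X)+O(\varepsilon B).\tag6$$

The sum is over the batches whose update has been applied. The implied constant does not depend on $c_4$. All terms on the left are nonnegative, so (6) at the end of the phase gives the stated bound on $\sum_t\hat\ell_t$.

It remains to exclude failure. By (6), $q=O(B/\gamma)=O(P^6)$ and $\Phi_C(w)=O(B)$ at all times. Experts in $E(C)$ have $w_e^0\le1/3$, so Lemma 5.6 gives $\sum_{e\in E(C)}1/\eta_e=O(\varepsilon B)$. Since $x\le2(x-1-\ln x)+2$ for $x>0$, it follows that $\sum_ew_e/\eta_e=O(B)$.

The definitions of $\eta_e$, of clipping and of the window give $\eta_e|\varphi_e(Z)|\le P^2\delta_Z^2/\tau$. Hence

$$|y_w(Z)|/\delta_Z^2=O(P^2B/\tau)=O(P^4).$$

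With Lemma 5.10, this gives $|a_Z|=O(nP^4)$. The constants in these bounds on $q$ and $|a_Z|$ do not depend on $c_4$. For large enough $c_4$, neither failure condition can occur. □

*Proof of Theorem 5.2.* Let phase $p$ have budget $B_p$, and let $\mathcal C_p$ be the optimal loss on its points. Let $\hat L_p$ be the sum of $\hat\ell_t$ over the phase. Rule (E1) ensures that $\hat L_p\le\alpha B_p+d$. We claim that

$$\hat L_p\le\alpha\big(\mathcal C_p+O(\varepsilon B_p)\big),\qquad\text{and}\qquad B_p\le2\mathcal C_p\ \text{ if the phase is ended by (E1), (E2) or (E3).}\tag7$$

If $\mathcal C_p>B_p$, both statements are immediate, because $d=O(\varepsilon B_p)$ by (2). Otherwise an optimal solution for the phase is affordable, and Lemma 5.11 gives the first statement. Lemmas 5.3 and 5.11 exclude (E2) and (E3). If (E1) occurs, then $B_p\le\mathcal C_p+O(\varepsilon B_p)$, which gives the second statement when $\varepsilon_0$ is small enough.

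*Regret.* Put $\bar\ell_t=\mathbb E_{C\sim\mu_t}\ell(C,x_t)$. By (1), $\bar\ell_t\le(1+\varepsilon)\hat\ell_t+r_t/\varepsilon$. By (E2), the load of phase $p$ is at most $c_1\varepsilon^2B_p+d=O(\varepsilon^2B_p)$. So the sum of $\bar\ell_t$ over the phase is also at most $\alpha(\mathcal C_p+O(\varepsilon B_p))$.

We have $\sum_p\mathcal C_p\le\mathcal C$. By (7), the last budget is at most $\max\{\Psi/\varepsilon^2,4\mathcal C\}$. Since budgets double, their sum is at most twice this. Therefore, in every run,

$$\sum_{t=1}^T\bar\ell_t\le\alpha(1+O(\varepsilon))\,\mathcal C+O(\alpha\Psi/\varepsilon).\tag8$$

Given the past and $\mu_t$, the sample $C_t$ is independent of $x_t$. Hence $\mathbb EL_T=\mathbb E\sum_t\bar\ell_t$. Dividing $\varepsilon$ by a constant gives the regret bound.

*Solver calls.* Since $\mathcal C\le dT$, there are $O(\log T)$ phases. Each has at most $\mathrm{poly}$ batches and corrections. Each execution of step 1 of Realize is followed by at most $N$ solver calls before the next such execution. So there are at most $\mathrm{poly}$ calls in all. Each has at most $n$ points, of total weight at most $(K+n)4^D\le T\cdot\mathrm{poly}$.

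*Other work.* An expert whose cube contains no current region still has its initial weight and contributes nothing to the forecast. It therefore suffices to store the experts of at most $n(D+1)$ cubes. Each update, and each iteration of Realize, then takes time $F\cdot\mathrm{poly}$ outside the solver. We tabulate $\mathbb E_\mu\ell(\cdot,z_Z)$ for all regions once per batch. A round then only samples an entry of the list, locates $x_t$ in $O(D)$ steps, and updates counters. □

*Proof of Theorem 5.1.* Apply Theorem 5.2 with accuracy $\varepsilon/3$ and $\alpha=1+\varepsilon/3$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$.

To implement the solver, replace each weighted point by the corresponding number of copies and apply Theorem 3.1. If distinct points are required, the copies can be separated by an inverse-polynomial perturbation. This has a negligible relative effect, because an instance has more than $k$ midpoints at mutual distance at least $2^{-D}$, so its optimum is at least $4^{-D}/2$. There are at most $\mathrm{poly}$ calls, each on at most $T\cdot\mathrm{poly}$ points, which gives the runtime.

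This solver is randomized. If a phase with $B>2dT$ is ever ended, we play a fixed solution from then on. By (7), this cannot happen when all calls succeed, and it bounds the number of calls by $\mathrm{poly}$ in every run. We repeat each call $O(\log(kT/\varepsilon))$ times and keep the cheapest answer. Then all calls succeed with probability at least $1-1/T$, in which case (8) holds. Otherwise $\sum_t\bar\ell_t\le dT$, so failures add at most $d$ to the expected regret.

Finally, on an oblivious stream, the batches and the distributions $\mu_t$ do not depend on the sampled solutions. Drawing one solution per batch leaves the expected loss unchanged, and there are at most $\mathrm{poly}$ batches. □

## 6 Conclusion

### 6.1 Summary

In fixed dimension and with a known horizon, online k-means has an approximation scheme whose additive regret is independent of $T$ and whose runtime is polynomial in $k$. For $k\ge2$, $\varepsilon\le1/8$ and large $T$, the minimax expected $(1+\varepsilon)$-approximate regret is $\Theta(1/\varepsilon)$ for $d=1$ and $\Theta(k^{1-2/d}/\varepsilon)$ for $d\ge3$.

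### 6.2 Comparison with Previous Work

For fixed $d$, the bounds compare as follows.

| | Additive term | Total runtime |
|---|---|---|
| [2, 3] | $O(k\sqrt T\log(kT/\varepsilon))$ | $T\cdot(k\varepsilon^{-1}\log T)^{O(k)}$ |
| Theorem 5.1 | $O(\Psi/\varepsilon)$ | $T\cdot2^{\tilde O(\varepsilon^{1-d})}(k\log T)^{O(1)}$ |

The first row may appear better when $\varepsilon$ is very small, but our results also cover that range. If $\varepsilon<T^{-1/2}$, running our algorithm with accuracy $T^{-1/2}$ gives an additive term of $O(\Psi\sqrt T)$, because $\mathcal C\le dT$. If $k$ is small compared with $\varepsilon^{1-d}$, one can use Theorem 5.2 with the exact solver that enumerates Voronoi partitions in time $n^{O(kd)}$ [26]. This gives the additive term $O(\Psi/\varepsilon)$ in time $O(T\log(kT/\varepsilon))+(k\varepsilon^{-1}\log T)^{O(k)}$, apart from writing out the centers.

Our constants grow at least exponentially with $d$, whereas the regret in [2, 3] is polynomial in $d$. We claim no improvement when $d$ grows.

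### 6.3 Extensions

**The plane.** For $d=2$ our bounds differ by a factor of $O(\ln\ln(16k))$. The factor enters only in Lemma 5.6, as the cost of naming the level of each Whitney cube. We do not know whether it is necessary.

**Runtime.** Our dependence on $\varepsilon$ matches that of the offline scheme [19], up to logarithms in the exponent, but we prove no lower bound on runtime. We have not optimized the degree of the polynomial in $k$. It would be interesting to obtain the same regret with time per round polylogarithmic in $k$ and $T$.

## Bibliography

[1] S. Dasgupta. Course notes, CSE 291: Topics in unsupervised learning, Lecture 6. UC San Diego, 2008.

[2] G. Rom. *Online Clustering*. MSc dissertation, University of Oxford, 2019.

[3] V. Cohen-Addad, B. Guedj, V. Kanade, and G. Rom. Online k-means clustering. *AISTATS*, 2021. arXiv:1909.06861.

[4] S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.

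[5] D. Garber. Efficient online linear optimization with approximation algorithms. *NeurIPS*, 2017.

[6] E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. *NeurIPS*, 2018.

[7] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[8] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[9] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[10] J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[11] W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. *COLT*, 2010.

[12] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

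[13] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. *STOC*, 2005.

[14] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[15] P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory*, 1998.

[16] Z. Friggstad, M. Rezapour, and M. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *FOCS*, 2016.

[17] V. Cohen-Addad, P. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *FOCS*, 2016.

[18] V. Cohen-Addad, A. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 2021.

[19] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

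[20] Optimal rates for learning k-means. arXiv:2612.45100.

[21] N. Gogate, A. Lu, D. Woodruff, and S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.

[22] J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. *NeurIPS*, 2023.

[23] D. Fotakis, G. Piliouras, and S. Skoulakis. Efficient online learning for dynamic k-clustering. *ICML*, 2021.

[24] A. Hebbar, R. Ge, A. Kumar, and D. Panigrahi. Learning-augmented algorithms for k-median via online learning. arXiv:2603.18157, 2026.

[25] R. Bhattacharjee, J. Imola, M. Moshkovitz, and S. Dasgupta. Online k-means clustering on arbitrary data streams. arXiv:2102.09101.

[26] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
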